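\documentclass{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}

\title{The Query Complexity of Locally Computing Almost Stable Coalition Structures in Graphical Hedonic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hedonic games with symmetric friend and enemy relations always have a Nash-stable coalition structure. For games of bounded degree, Fichtenberger and Rey showed that a proposed structure can be tested with $O(1/\epsilon)$ queries, and they asked whether a local computation algorithm can also provide access to a stable one. We answer this question for games in which the degree bound is a sufficiently large constant, coalition sizes are unrestricted, and an enemy weighs at least as much as a friend. If $\epsilon n$ of the $n$ players are allowed to have a deviation, then for small $\epsilon$ and large $n$ the number of queries needed to name the coalition of one player is $2^{\Theta(\min\{1/\epsilon,\,\log n\})}$. Thus, up to a constant in the exponent, no adaptive randomized algorithm improves on simulating better-response dynamics. Moreover, $\Omega(n)$ queries are needed even if $n/(2^{O(\log^* n)}\log n)$ players may have a deviation. These bounds hold for both Nash stability and individual stability, whereas exact contractual individual stability takes only $O(\log^* n)$ queries. In the same setting, testing whether a given coalition structure is close to a Nash-stable or individually stable one takes $\Omega(n)$ queries.
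\end{abstract}

\section{Introduction}

A hedonic game asks for a partition of players into coalitions, where each player cares only about who else is in its own coalition~\cite{BKS01,BJ02}. In a large network, a player typically has a few friends and a few enemies and is indifferent to everybody else. If these relations are mutual, every selfish move raises the social welfare. A Nash-stable coalition structure therefore exists, and for bounded degree it is reached after linearly many moves.

Fichtenberger and Rey~\cite{FR} brought sublinear algorithms to this setting. Their testers check the stability of a coalition structure by inspecting $O(1/\epsilon)$ players, however large the game is. The testers rely on an oracle that tells them the coalition of any given player. The first of their open questions has two parts. Can one test whether the coalition structure itself, rather than the game, is close to being stable? And can the oracle be \emph{implemented} in sublinear time, so that it describes a stable structure?

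Such an implementation is called a local computation algorithm (LCA)~\cite{RTVX11}. It receives one player, looks at a small part of the game, and names that player's coalition, consistently with the answers it would give for all other players. In the spirit of property testing, we allow an $\epsilon$-fraction of the players to be left with a deviation. One solution is to run better-response dynamics for $O(1/\epsilon)$ parallel rounds and to read everything that can affect the given player. This takes $2^{O(1/\epsilon)}$ queries.

There are reasons to hope for much better. An LCA may query adaptively, may look anywhere in the game, and may choose among all almost stable structures. Also, in distributed computing, exact local optima of bounded-degree potential problems can be found in polylogarithmically many rounds, although the dynamics may need linearly many~\cite{BBD25}. We show that the exponential cost is nevertheless inherent.

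\subsection{Our Contribution}

We consider the FEN-hedonic games of~\cite{FR}. Relations are symmetric, each player has at most $d$ friends and enemies in total, a friend is worth $f>0$, and an enemy costs $e>0$. The parameters $d,f,e$ are fixed and coalition sizes are unrestricted. A coalition structure is \emph{$\epsilon$-stable} if at most $\epsilon n$ players have a deviation of the kind under consideration. Below, $d_0$ and $C$ are absolute constants. They are very large, and we do not try to optimise them.

\begin{theorem}\label{main:exp}
Let $d\ge d_0$ and $e\ge f$. For all sufficiently small $\epsilon>0$ and sufficiently large $n$, the optimal query complexity of an LCA for $\epsilon$-stable coalition structures is
\[2^{\Theta(\min\{1/\epsilon,\ \log n\})},\]
both for Nash stability and for individual stability.
\end{theorem}

So constructing an almost stable outcome is exponentially more expensive than verifying one. We also locate, up to a factor $2^{O(\log^* n)}$, the accuracy at which sublinear algorithms cease to exist.

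\begin{theorem}\label{main:linear}
Let $d\ge d_0$ and $e\ge f$, and consider Nash stability or individual stability. If $\epsilon\le 1/(C^{\log^* n}\log n)$, every LCA for $\epsilon$-stable coalition structures needs $\Omega(n)$ queries. On the other hand, there is a constant $b=b(d,f,e)$ such that $O(n^{0.01})$ queries suffice if $\epsilon\ge b/\log n$.
\end{theorem}

Both theorems follow from the upper bound in Theorem~\ref{thm:upper} and the lower bound in Theorem~\ref{thm:lower}. The next result covers the remaining notion of individual deviation in~\cite{FR} and the other part of the open question. Its technical versions are Theorems~\ref{thm:cis} and~\ref{thm:testing}. Table~\ref{tab:overview} compares verification with construction.

\begin{theorem}\label{main:rest}
For all fixed $d,f,e$, a contractually individually stable coalition structure has a deterministic LCA with $O(\log^* n)$ queries. For $d\ge125$ and $e\ge f$, testing whether a given coalition structure is Nash-stable (individually stable) or differs from every such structure in more than $n/20$ players takes $\Omega(n)$ queries.
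\end{theorem}

\begin{table}
\centering
\begin{tabular}{llll}
\toprule
concept & verification~\cite{FR} & LCA, $\epsilon$-stable & LCA, exact\\
\midrule
individual rationality & $O(1/\epsilon)$ & $0$ & $0$\\
contractual ind.\ stability & $O(1/\epsilon)$ & $O(\log^* n)$ & $O(\log^* n)$\\
individual stability & $O(1/\epsilon)$ & $2^{\Theta(\min\{1/\epsilon,\log n\})}$ & $\Theta(n)$\\
Nash stability & $O(1/\epsilon)$ & $2^{\Theta(\min\{1/\epsilon,\log n\})}$ & $\Theta(n)$\\
\bottomrule
\end{tabular}
\caption{Query complexities for the concepts of~\cite{FR} that always have a solution, for fixed $d\ge d_0$, $e\ge f$ and unrestricted coalition size. Singletons are individually rational.}
\label{tab:overview}
\end{table}

The obstacle to a lower bound is symmetry. A player pulls on its neighbours as strongly as they pull on it, so a game does not simply evaluate a circuit. Hardness proofs for local search overcome this with weights that fall geometrically along the circuit. Here there are only two weights, and in addition $\epsilon n$ players may behave arbitrarily.

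We instead plant a random secret at each node of a layered expander and publish one linear equation per edge. A node may abstain, or it may pay a fee to guess its secret and earn a reward for each satisfied equation. The coefficients are chosen so that no set of false guesses earns its fees. True guesses then spread through $\Theta(1/\epsilon)$ layers in every almost stable outcome. Yet a secret in the last layer is independent of any small set of equations. An algorithm could still solve two consecutive layers on their own. To prevent this, we mask the equations with the secrets of a shorter and wider copy of the construction, and we repeat this up to $\log^* n$ times. Finally, we express the resulting game by unweighted friend and enemy edges.

\subsection{Related Work}

The encoding by friends, enemies and neutral players is due to Ota et al.~\cite{OBISY17}. With arbitrary symmetric weights, finding a Nash-stable or an individually stable structure is PLS-complete~\cite{GS19}, and for Nash stability this persists at degree seven~\cite{HKMO19}. These results depend on large weights and do not apply to our games.

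Hassidim, Mansour and Vardi~\cite{HMV16} gave LCAs for almost stable matchings and for several mechanisms. The closest lower bound that we know of is by Behnezhad, Roghani and Rubinstein~\cite{BRR23}. They show that approximating a maximum matching within an additive $\epsilon n$ takes $\Delta^{\Omega(1/\epsilon)}$ queries for maximum degree $\log^4 n\le\Delta\le n^{\epsilon}$. Their instances hide the layer of a vertex. Ours have constant degree, and their layers are public. Locally checkable problems with linear or polynomial query complexity were designed in~\cite{RS20,Peng26}. Balliu et al.~\cite{BBD25} study the round complexity of local potential problems. The lower bounds that they report for locally optimal cuts at constant degree are $\Omega(\log n)$ deterministic and $\Omega(\log\log n)$ randomized rounds, and they concern exact solutions.

Several of our tools have precedents. The upper bound combines the potential of~\cite{BJ02}, parallel improvement as in~\cite{CT20}, and the simulation of~\cite{PR07}. Locally independent linear equations were used for query lower bounds by Bogdanov, Obata and Trevisan~\cite{BOT02}. Our equations resemble expander codes~\cite{SS96}, and the spreading of true guesses resembles the decoding of spatially coupled codes~\cite{KRU11}. Peng~\cite{Peng26} also masks the input of one instance by the outputs of others. Players that mark fixed coalitions appear in~\cite{GS19}, and representing a mixed strategy by a population is a standard device, see~\cite{AS13}.

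\section{Preliminaries}

We write $\log x=\max\{1,\log_2x\}$. The $j$-fold iterate of this function is $\log^{(j)}$, and $\log^* n$ is the least $j\ge1$ with $\log^{(j)}n=1$.

\subsection{Hedonic Games}

An \emph{FEN-hedonic game} is a simple undirected graph $G=(N,F\cup E)$ on the players $N=[n]$, with maximum degree at most $d$. Edges in $F$ join friends, edges in $E$ join enemies, and $F\cap E=\emptyset$. If $N_i^+$ and $N_i^-$ are the friends and enemies of player $i$, its utility in a coalition $S\ni i$ is
\[u_i(S)=f\,|S\cap N_i^+|-e\,|S\cap N_i^-|.\]
A \emph{coalition structure} is a partition $\Gamma$ of $N$, and $\Gamma(i)$ is the part that contains $i$. A set $S\in\Gamma\cup\{\emptyset\}$ is
\begin{description}
\item[\rmfamily\mdseries\textit{a Nash deviation}] of $i$ if $u_i(S\cup\{i\})>u_i(\Gamma(i))$;
\item[\rmfamily\mdseries\textit{an individual deviation}] of $i$ if, in addition, $S$ contains no enemy of $i$;
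\item[\rmfamily\mdseries\textit{a contractual deviation}] of $i$ if, in addition to both, $\Gamma(i)$ contains no friend of $i$.
\end{description}
The structure is \emph{Nash-stable}, \emph{individually stable} or \emph{contractually individually stable} if no player has a deviation of the respective kind. Since relations are symmetric, these are the usual notions.

\subsection{Network Coordination Games}

Our lower bound passes through a second kind of game, whose participants we call \emph{nodes}. A \emph{$D$-bounded coordination game} is played on a simple graph of maximum degree at most $D$. Each node $v$ has at most $D$ actions and a table $h_v(y)$, and each edge has a table $J_{uv}(y',y)=J_{vu}(y,y')$. All entries are integers of absolute value at most $D$. When the actions $(y_u)_u$ are played, $v$ receives $h_v(y_v)+\sum_uJ_{uv}(y_u,y_v)$, where $u$ ranges over the neighbours of $v$.

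Given independent mixed strategies $\pi=(\pi_u)_u$, let $\pay_v(y)$ be the expected payoff of action $y$ at $v$. We call $v$ \emph{settled} if
\[\pay_v(y)>\pay_v(y')-1\qquad\text{for all $y$ with $\pi_v(y)>0$ and all actions $y'$ of $v$.}\]
The graph and the action sets form the \emph{frame} of the game. The \emph{tables at $v$} are $h_v$ and all $J_{uv}$.

\section{The Model of Local Computation for Stability Concepts}\label{sec:model}

A query to $G$ returns a specified entry of a specified adjacency list, together with the type of that edge.

\begin{definition}[LCA for a stability concept]
An LCA receives $n$, $\epsilon\ge0$, a player $i$, query access to $G$, and a random string that is shared by all calls. It returns a \emph{key}, and players with equal keys form a coalition. For every $G$, the resulting coalition structure must be $\epsilon$-stable with probability at least $2/3$. The query complexity is the largest number of queries made in one call.
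\end{definition}

An LCA thus answers the \emph{find queries} of~\cite{FR}. We put no limit on its running time or on the length of its random string. Counting players with a deviation agrees with the edit distance of~\cite{FR} up to a factor $2d$ in $\epsilon$, so Theorems~\ref{main:exp} and~\ref{main:linear} carry over to that measure with other constants.

\begin{observation}
If $s$ players have a deviation, then the least number of edge modifications that make $\Gamma$ stable lies between $s/2$ and $ds$.
\end{observation}
\begin{proof}
A modification affects only the deviations of the two players it concerns. For the upper bound, which is from~\cite{FR}, take each of the $s$ players and delete its enemy edges inside its coalition and its friend edges outside. This removes its deviations and creates no new ones.
\end{proof}

The lower bounds need some assumption on the weights and on the coalition size. If $f\ge de$, it is Nash-stable to put all players who have a friend into one coalition and to leave the others alone. If coalitions of a constant size $c$ are closed to newcomers, as in the size-bounded variant of~\cite{FR}, then a random partition into groups of size $c$ leaves only $O(cd)$ players with a deviation in expectation.

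\section{Local Computation Results in the FEN-Model}

We give the algorithms in Section~\ref{sec:upper} and prove the main lower bound in Sections~\ref{sec:simulation} to~\ref{sec:lower}. Testing and extensions follow.

\subsection{Algorithms}\label{sec:upper}

Let $\gamma$ be the least positive number of the form $fs-es'$ with integers $|s|,|s'|\le d$. Every deviation gains at least $\gamma$. Put $T=\lceil5d(d+1)f/(\gamma\epsilon)\rceil$. The shared random string selects $\tau\in\{0,\dots,T-1\}$ uniformly. It also declares each player \emph{awake} in each round, independently with probability $1/(d+1)$. On input $i$, the LCA returns $\textsc{Key}(i,\tau)$ from Algorithm~\ref{alg:key}, breaking ties by a fixed rule.

\begin{algorithm}
\caption{}\label{alg:key}
\begin{algorithmic}[1]
\Function{Key}{$i,t$}
\If{$t=0$} \Return $(i,0)$\EndIf
\State query the neighbours of $i$
\State compute $\textsc{Key}(\cdot,t-1)$ for $i$ and for each neighbour
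\If{$i$ is awake in round $t$ and no neighbour is}
\State among the neighbours' keys and the new key $(i,t)$, find the best one for $i$
\If{it is strictly better than the old key of $i$} \Return it\EndIf
\EndIf
\State \Return the old key of $i$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For all fixed $d,f,e$ and $0<\epsilon\le1$, there is an LCA for Nash stability, and hence for individual stability, with query complexity $\min\{2^{O(1/\epsilon)},dn\}$. For $\epsilon=0$, $dn$ queries suffice.
\end{theorem}
\begin{proof}
The potential $\frac12\sum_iu_i(\Gamma(i))$ starts at $0$ and never exceeds $fdn/2$. Players who move in the same round are not adjacent, so the potential rises by the sum of their gains. Let $s_t$ be the number of players with a Nash deviation after round $t$. Each of them moves in the next round with probability at least $\frac1{d+1}(1-\frac1{d+1})^d\ge\frac1{3(d+1)}$. Therefore
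\[\mathbb{E}[s_\tau]=\frac1T\sum_{t<T}\mathbb{E}[s_t]\le\frac{3(d+1)}{\gamma T}\cdot\frac{fdn}{2}\le0.3\,\epsilon n,\]
and Markov's inequality gives the success probability. The recursion makes at most $(d+1)^T$ queries. Alternatively, one can read the whole game and compute a Nash-stable structure by a fixed rule.
\end{proof}

\begin{theorem}\label{thm:cis}
For all fixed $d,f,e$, there is a deterministic LCA with query complexity $O(\log^* n)$ whose output is individually rational and contractually individually stable.
\end{theorem}
\begin{proof}
For fixed $d$, a proper vertex colouring with a constant number of colours has a deterministic LCA with $O(\log^* n)$ queries~\cite{EMR14}. Start from singletons and process the colours in order. A player of the current colour who shares its key with no neighbour joins a coalition that contains a friend and no enemy, if there is one. The final key of a player depends only on the coloured neighbourhood of constant radius.

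Simultaneous movers are not adjacent. By induction, every member of a coalition with at least two players has a friend and no enemy in it. Such a player never moves again, has positive utility, and has no contractual deviation. Now let $i$ be alone at the end. When $i$ was processed, each friend of $i$ shared a coalition with an enemy of $i$. None of these players has moved since, so $i$ has no individual deviation.
\end{proof}

\subsection{Simulating Coordination Games}\label{sec:simulation}

From now on, $e\ge f$. A player is \emph{content} if it has no individual deviation.

Our games contain disjoint cliques of friends, called \emph{rooms}, whose members are \emph{anchors}. Each anchor has at most one friend outside its room, and one anchor per room, the \emph{host}, has none. Some pairs of rooms are \emph{hostile}. The enemy edges are exactly the pairs of anchors from hostile rooms. A room is \emph{intact} if its anchors lie in one coalition and this coalition contains no anchor of a room hostile to it.

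\begin{lemma}\label{lem:room}
If all anchors of a room $R$ and of the rooms hostile to $R$ are content, then $R$ is intact.
\end{lemma}
\begin{proof}
Content players have non-negative utility. Suppose that a coalition contains $a\ge1$ anchors of $R$ and $a'\ge1$ anchors of some hostile room. The latter have utility at most $fa'-ea$, so $a'\ge a$. The anchors of $R$ in this coalition then have utility at most $fa-ea'\le0$, and the host, if present, would have negative utility.

Hence the coalition $S$ of the host contains no hostile anchor. Let $S$ contain $a\ge1$ anchors of $R$, and suppose that another coalition $S'$ contains $a''\ge1$ of them. Any one of these, say $p$, may join $S$, so $fa\le u_p(S')\le fa''$. As $u_p(S')>0$, there is no hostile anchor in $S'$ either. So the host may join $S'$, which gives $f(a-1)\ge fa''$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:simulation}
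For every $D\ge2$ there are constants $C_0$ and $d_0$ with the following property. Every $D$-bounded coordination game $\cK$ has an FEN-hedonic game $G(\cK)$ of degree at most $d_0$, with one \emph{block} of $C_0$ players per node, such that:
\begin{enumerate}[label=(\roman*)]
\item Given the frame, the adjacency lists in the block of $v$ are determined by the tables at $v$ and at its neighbours.
\item Every coalition structure $\Gamma$ defines mixed strategies $\pi$, where $\pi_v$ depends only on the frame and on the restriction of $\Gamma$ to the block of $v$.
\item If $s$ players are not content, at most $(D+1)^3s$ nodes are unsettled.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $P=100D^5$ and $M=12DP$. An \emph{option} is a pair $\alpha=(v,y)$ of a node and one of its actions, and we write $h_\alpha=h_v(y)$. Distinct options $\alpha=(v,y)$ and $\beta=(u,y')$ are joined by $c_{\alpha\beta}$ parallel \emph{links}, where
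\[c_{\alpha\beta}=\begin{cases}P&\text{if }u=v,\\ D-J_{uv}(y',y)&\text{if $u$ and $v$ are adjacent},\\ 0&\text{otherwise.}\end{cases}\]
The number $d_\alpha$ of links at $\alpha$ is at most $(D-1)P+2D^3\le DP$.

\emph{Construction.} Each option $\alpha$ has two rooms $A_\alpha$ and $B_\alpha$. Distinct rooms are hostile if they belong to the same node or to adjacent nodes. We add \emph{mobile} players, each with a first room, a second room and an integer \emph{bias}.
\begin{itemize}
\item Each option $\alpha$ has $2M$ \emph{voters} with first room $A_\alpha$ and second room $B_\alpha$. Voter $r\in\{1,\dots,2M\}$ has bias $(d_\alpha+P)r+M(2d_\alpha-h_\alpha-P)$.
\item Each link, with ends $\alpha,\beta$ in a fixed order, has $4M$ \emph{messengers} with first room $A_\alpha$, second room $A_\beta$ and biases $-2M,\dots,2M-1$. They are friends with all voters of $\alpha$ and of $\beta$.
\end{itemize}
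Choose a constant $\Lambda$ that exceeds, for every possible mobile player, its number of mobile friends plus the absolute value of its bias. A mobile player of bias $t$ gets $\Lambda$ anchor friends in its first room and $\Lambda+t$ in its second. All rooms have the same constant size, large enough that these anchors can be assigned in a fixed order, without repetition and without using the host.

We reserve player names for all links that the frame allows, in the block of the first end, and we leave unused players isolated. The block size and the degree are then bounded in terms of $D$, and (i) holds.

Let $X_\alpha$ be the number of voters of $\alpha$ in the coalition of the host of $A_\alpha$. Put $z_\alpha=X_\alpha/M$ and $Z_v=\sum_yz_{(v,y)}$. Define $\pi_v(y)=z_{(v,y)}/Z_v$, or let $\pi_v$ be a fixed action if $Z_v=0$. This gives (ii).

\emph{Balance of the voters.} For $\alpha=(v,y)$, let
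\[\sigma_\alpha=h_\alpha-\sum_{\beta\text{ at a neighbour of }v}c_{\alpha\beta}z_\beta,\qquad g_\alpha=\sigma_\alpha+P(1-Z_v).\]
Assume that all players in blocks within distance two of $v$ are content. We claim that
\begin{equation}\label{eq:balance}
X_\alpha<2M\ \Rightarrow\ g_\alpha\le\tfrac14,\qquad X_\alpha>0\ \Rightarrow\ g_\alpha\ge-\tfrac14.
\end{equation}
By Lemma~\ref{lem:room}, the rooms of $v$ and of its neighbours are intact. Mobile players have no enemies, so they may join any coalition. By the choice of $\Lambda$, a content mobile player whose rooms are intact is in the coalition of one of them. Define its \emph{lead} as the number of its mobile friends in the coalition of the first room minus that number for the second room. It is in the first if its lead exceeds its bias, and in the second if its lead is below its bias.

For a link between $\alpha$ and $\beta$, the rooms $A_\alpha,B_\alpha,A_\beta,B_\beta$ lie in four different coalitions. If $\alpha$ is the first end, the messengers have lead $X_\alpha-X_\beta$, and otherwise $X_\beta-X_\alpha$. In both cases, the number of them in the coalition of $A_\alpha$ differs from $2M+X_\alpha-X_\beta$ by at most one, and none is in the coalition of $B_\alpha$. Summing over the links at $\alpha$, the lead of voter $r$ minus its bias equals
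\[d_\alpha X_\alpha-\sum_\beta c_{\alpha\beta}X_\beta-(d_\alpha+P)r+M(h_\alpha+P)+\xi=(d_\alpha+P)(X_\alpha-r)+Mg_\alpha+\xi\]
for some $|\xi|\le d_\alpha$. If $X_\alpha<2M$, some voter $r\le X_\alpha+1$ is in its second room, so $Mg_\alpha\le2d_\alpha+P\le M/4$. If $X_\alpha>0$, some voter $r\ge X_\alpha$ is in its first room, so $Mg_\alpha\ge-d_\alpha\ge-M/4$. This proves~\eqref{eq:balance}.

We have $|\sigma_\alpha|\le5D^3$. If $Z_v>1+6D^3/P$, then $g_\alpha<-1$ for all options at $v$, although some $X_\alpha$ is positive. If $Z_v<1-6D^3/P$, then $g_\alpha>1$ and $X_\alpha<2M$ for all of them. Both contradict~\eqref{eq:balance}, so
\begin{equation}\label{eq:mass}
|Z_v-1|\le6D^3/P<1.
\end{equation}
In particular, $X_\alpha<2M$ for every option at $v$.

\emph{Proof of (iii).} Assume that all players in blocks within distance three of $v$ are content. Then~\eqref{eq:mass} also holds at the neighbours of $v$. If $\pi_v(y)>0$, then~\eqref{eq:balance} gives $\sigma_{(v,y)}\ge\sigma_{(v,y')}-\frac12$ for all $y'$. Replacing $z$ by $\pi$ changes each $\sigma_{(v,y)}$ by at most $D\cdot2D\cdot6D^3/P\le\frac18$ and turns it into $\pay_v(y)-D\deg(v)$. Thus $\pay_v(y)\ge\pay_v(y')-\frac34$, and $v$ is settled. Finally, each block is within distance three of at most $(D+1)^3$ nodes.
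\end{proof}

\subsection{Hiding Secrets in Layered Graphs}\label{sec:hiding}

Fix $m=32$, $k=12m$ and $\delta=1/(50k^2)$.

\begin{lemma}\label{lem:sparse}
For every $W\ge1$ there is a $k$-regular bipartite multigraph with $W$ nodes on each side in which every set of $s\le\delta W$ nodes spans at most $2s$ edges.
\end{lemma}
\begin{proof}
Match the $kW$ half-edges of one side to those of the other uniformly at random. The probability that some set of $s\le\delta W$ nodes spans at least $2s$ edges is at most
\[\binom{2W}{s}\binom{ks}{2s}\Big(\frac sW\Big)^{2s}\le\Big(\frac{6W}{s}\cdot\frac{9k^2}{4}\cdot\frac{s^2}{W^2}\Big)^s\le0.27^s.\]
The sum over $s\ge1$ is less than one.
\end{proof}

An \emph{$(\ell,W)$-tube} has layers $0,\dots,2\ell$ of $W$ nodes each, with a copy of this multigraph between any two consecutive layers. The nodes of layer $0$ are \emph{sources}. Every edge is \emph{owned} by its endpoint in the higher layer. By Lemma~\ref{lem:sparse}, any $s\le\delta W$ nodes of a tube span at most $4s$ edges.

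\begin{lemma}\label{lem:doubling}
Let $Z$ be a set of edges of an $(\ell,W)$-tube. Suppose that all endpoints of $Z$, except for sources and at most one further node, have degree at least $m$ in $Z$. If $s\ge1$ endpoints lie above layer $\ell$, then $Z$ has at least $\min\{\delta W,2^\ell s\}$ endpoints.
\end{lemma}
\begin{proof}
Assume that there are at most $\delta W$ endpoints. Let $S_r$ be the set of nodes within distance $r$ in $Z$ of the $s$ given ones. For $r<\ell$ it contains no source. If $|S_r|\ge2$, then $S_{r+1}$ spans at least $m(|S_r|-1)/2\ge8|S_r|$ edges, so $|S_{r+1}|\ge2|S_r|$. The last inequality also holds if $|S_r|=1$. Hence $|S_\ell|\ge2^\ell s$.
\end{proof}

\begin{definition}[stack]
A \emph{stack} consists of disjoint tubes $\cT_1,\dots,\cT_j$ with parameters $(\ell_i,W_i)$ such that, for all $i<j$,
\begin{equation}\label{eq:stack}
\ell_{i+1}\le\ell_i,\qquad\ell_{i+1}W_{i+1}=2k\ell_iW_i,\qquad\ell_{i+1}2^{\ell_{i+1}}\ge4k\ell_i.
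\end{equation}
For $i<j$, fix a bijection $\kappa$ from the edges of $\cT_i$ to the nodes of $\cT_{i+1}$ above layer $\ell_{i+1}$. We call $\kappa(\eta)$ the \emph{guard} of the edge $\eta$. Edges of $\cT_j$ have no guard. The $W_1$ nodes in the last layer of $\cT_1$ are the \emph{targets}.
\end{definition}

Condition~\eqref{eq:stack} implies $1\le W_{i+1}/W_i\le2^{\ell_{i+1}}/2$. An edge \emph{involves} its two endpoints and its guard. Each node is involved in at most $\Delta=2k+1$ edges. Fix a prime $q\ge16\Delta^2(m+1)2^\Delta$.

\begin{lemma}\label{lem:coefficients}
In every stack one can choose a vector $a_{\eta,v}\in\Fq^m$ for each edge $\eta$ and each node $v$ involved in it such that:
\begin{enumerate}[label=(\roman*)]
\item Any $m$ of the vectors at one node are linearly independent.
\item Let $w$ assign a vector $w_v\in\Fq^m$ to every node, and let $B=\{v: w_v\ne0\}$. At most $2m|B|$ edges $\eta=\{u,v\}$ with an endpoint in $B$ satisfy $a_{\eta,u}\cdot w_u+a_{\eta,v}\cdot w_v=0$.
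\end{enumerate}
\end{lemma}
\begin{proof}
Choose the vectors independently and uniformly. It suffices to obtain (ii) for connected sets $B$, since we can sum over components. For non-empty connected $B$, let $\mathcal{E}_B$ be the event that (ii) fails for some $w$ with support $B$. If $B=\{v\}$, we include in $\mathcal{E}_B$ the failure of (i) at $v$, which has probability at most $m2^\Delta/q$.

For fixed $w$, the at most $\Delta|B|$ relevant equations hold independently with probability $1/q$. So (ii) fails on $B$ with probability at most $q^{m|B|}2^{\Delta|B|}q^{-2m|B|}\le(2^\Delta/q)^{|B|}$. Altogether, $\Pr[\mathcal{E}_B]\le(16\Delta^2)^{-|B|}$.

The event $\mathcal{E}_B$ depends only on the vectors at nodes of $B$. By the Lov\'asz Local Lemma~\cite[Lemma~5.1.1]{AS16}, all events can be avoided if there are $\lambda_B\in[0,1)$ with $\Pr[\mathcal{E}_B]\le\lambda_B\prod_{B'\cap B\ne\emptyset}(1-\lambda_{B'})$. Take $\lambda_B=(8\Delta^2)^{-|B|}$. A node lies in at most $\Delta^{2s}$ connected sets of size $s$, because each is traced by a walk around a spanning tree. Hence $\sum_{B'\ni v}\lambda_{B'}\le\frac12$ for every $v$, and the product is at least $2^{-|B|}$, as required.
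\end{proof}

Fix such vectors. Give every node an independent uniform \emph{secret} $x_v\in\Fq^m$. The \emph{mask} of an edge $\eta$ is $r_\eta=a_{\eta,\kappa(\eta)}\cdot x_{\kappa(\eta)}$, or $r_\eta=0$ if $\eta$ has no guard. The \emph{label} of $\eta=\{u,v\}$ is
\[b_\eta=a_{\eta,u}\cdot x_u+a_{\eta,v}\cdot x_v+r_\eta.\]
The \emph{view} of a node $v$ consists of the labels of the at most $2k$ edges with endpoint $v$, together with $x_v$ if $v$ is a source.

\begin{lemma}\label{lem:hiding}
The secret of a target is independent of any fixed collection of fewer than $\mu=\min\{2^{\ell_1},\delta W_j\}/(4k)$ views.
\end{lemma}
\begin{proof}
Let $v$ be the target. Views consist of linear forms in the secrets. If independence fails, some non-zero linear form in $x_v$ is therefore a linear combination of these forms. Let $Z$ be the set of edges whose labels have a non-zero coefficient in this combination. It has fewer than $4k\mu$ endpoints.

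The target is neither a source nor a guard, so it is an endpoint of $Z$. At every other node that is not a source, the contributions cancel. By Lemma~\ref{lem:coefficients}(i), such a node is involved in no edge of $Z$ or in more than $m$. It guards at most one edge, so in the second case it is an endpoint of at least $m$ edges of $Z$.

Let $n_i$ be the number of endpoints of $Z$ in $\cT_i$. Lemma~\ref{lem:doubling} gives $n_1\ge\min\{\delta W_1,2^{\ell_1}\}$. For $i<j$, at least $n_i/2$ edges of $Z$ lie in $\cT_i$. Their guards are distinct endpoints of $Z$ above layer $\ell_{i+1}$ of $\cT_{i+1}$. By Lemma~\ref{lem:doubling} again,
\[\frac{n_{i+1}}{W_{i+1}}\ge\min\Big\{\delta,\frac{2^{\ell_{i+1}}n_i}{2W_{i+1}}\Big\}\ge\min\Big\{\delta,\frac{n_i}{W_i}\Big\}.\]
Thus $n_j\ge\min\{\delta W_j,2^{\ell_1}W_j/W_1\}\ge4k\mu$, a contradiction.
\end{proof}

\subsection{A Game That Reveals the Secrets}\label{sec:revealing}

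We define a coordination game $\cK_x$ on the nodes of a stack. A node $v$ may \emph{abstain} or make a \emph{guess} $y$. A guess consists of a vector $y^0\in\Fq^m$ and an element $y^\eta\in\Fq$ for each guarded edge $\eta$ that $v$ owns. For unguarded edges, put $y^\eta=0$. The \emph{true} guess has $y^0=x_v$ and $y^\eta=r_\eta$ for all $\eta$. A guess is \emph{false} if $y^0\ne x_v$. Abstaining has payoff $0$. The payoff of a guess is the sum of the following terms.
\begin{description}
\item[\rmfamily\mdseries\textit{Fee:}] The node receives $-5m$, except that a source receives $+1$ for its true guess.
\item[\rmfamily\mdseries\textit{Rewards:}] Let $v$ own $\eta=\{u,v\}$. If $u$ guesses $\bar y$, $v$ guesses $y$, and $a_{\eta,u}\cdot\bar y^0+a_{\eta,v}\cdot y^0+y^\eta=b_\eta$, then both receive $+1$.
\item[\rmfamily\mdseries\textit{Penalties:}] Let $v$ own an edge $\eta$ with guard $u$. If $u$ guesses $\bar y$, $v$ guesses $y$, and $y^\eta\ne a_{\eta,u}\cdot\bar y^0$, then both receive $-3$.
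\end{description}
This game is $D$-bounded for the absolute constant $D=q^{m+k}+1$. Its frame does not depend on the secrets, and the tables at $v$ are determined by the view of $v$.

Fix mixed strategies $\pi$. A node is \emph{decoded} if it plays its true guess with probability at least $1-1/k$. It is \emph{good} if it is settled and the guards of all guarded edges that it owns are decoded. Otherwise it is \emph{bad}.

\begin{lemma}\label{lem:tube}
If $\cT_i$ has $s$ bad nodes and $104ks\le\delta W_i$, then at most $52ks$ of its nodes are not decoded.
\end{lemma}
\begin{proof}
\emph{Good nodes use the right masks.} Consider a guess of a good node with $y^\eta\ne r_\eta$. Correcting this entry lowers the expected penalty for $\eta$ from at least $3(1-1/k)$ to at most $3/k$. It loses at most one reward and affects nothing else. The gain is at least $2-6/k\ge1$, so the guess is not played.

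\emph{False guesses are rare.} For a good node $v$ of $\cT_i$, let $\omega_v$ be the probability that it plays a false guess, and let $\omega=\sum_v\omega_v$. Draw actions $(Y_v)_v$ from $\pi$. Let $B$ be the set of good nodes of $\cT_i$ whose action is a false guess, so that $\mathbb{E}|B|=\omega$. Put $w_v=Y_v^0-x_v$ on $B$ and $w_v=0$ elsewhere.

A rewarded edge between two good nodes has the right mask, so it satisfies the equation in Lemma~\ref{lem:coefficients}(ii). At most $2m|B|$ such edges meet $B$, and each pays at most two nodes. At most $2ks$ edges join $B$ to a bad node. The total payoff of the nodes in $B$ is therefore at most $4m|B|+2ks-5m|B|$.

On the other hand, abstaining is always possible, so every action played by a settled node has expected payoff above $-1$. Taking expectations gives $-\omega\le-m\omega+2ks$, and hence $\omega\le2ks/(m-1)\le25s$. Let $U$ consist of the bad nodes of $\cT_i$ and its good nodes with $\omega_v>1/k$. Then $|U|\le26ks\le\delta W_i/4$.

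\emph{True guesses spread.} A node of $\cT_i$ outside $U$ is decoded as soon as its true guess has expected payoff at least $1$. Indeed, it then never abstains, so it plays the true guess with probability $1-\omega_v$. This applies to every source outside $U$. It also applies if at least $6m$ of the $k$ edges owned by the node lead to decoded nodes, because the payoff is then at least
\[-5m+6m\Big(1-\frac1k\Big)-k\cdot\frac3k-3\ge1.\]
Here the last two terms bound the penalties that the node pays as an owner and as a guard.

Let $I_t$ be the set of nodes in layer $t$ that are not decoded. We have shown that $I_0\subseteq U$ and that, for $t\ge1$, every node of $I_t\setminus U$ has more than $6m$ edges to $I_{t-1}$. We claim that
\[|I_t\setminus U|\le|I_{t-1}|/2\qquad\text{and}\qquad|I_t|\le2|U|.\]
By induction, $|I_{t-1}|\le2|U|$. If the first inequality fails, then $I_{t-1}\ne\emptyset$, and we can choose $s'=\lceil|I_{t-1}|/2\rceil$ nodes of $I_t\setminus U$. Together with $I_{t-1}$ they form a set of at most $\min\{3s',4|U|\}$ nodes that spans more than $6ms'$ edges. This contradicts Lemma~\ref{lem:sparse}. The second inequality follows from the first.

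Summing the first inequality gives $\sum_t|I_t|\le|U|+\frac12\sum_t|I_t|$. Hence at most $2|U|\le52ks$ nodes are not decoded.
\end{proof}

\begin{lemma}\label{lem:revealing}
If at most $\delta W_1/(2(53k)^j)$ nodes of $\cK_x$ are unsettled, then at least half of the targets are decoded.
\end{lemma}
\begin{proof}
Let $\nu$ be the number of unsettled nodes. We show for $i=j,\dots,1$ that $\cT_i$ has at most $(53k)^{j-i}\nu$ bad nodes. This is clear for $i=j$. If it holds for $i$, then Lemma~\ref{lem:tube} applies to $\cT_i$, because $W_i\ge W_1$. Each node of $\cT_i$ that is not decoded guards at most one edge, so it makes at most one node of $\cT_{i-1}$ bad. That tube thus has at most $\nu+52k(53k)^{j-i}\nu\le(53k)^{j-i+1}\nu$ bad nodes. Finally, Lemma~\ref{lem:tube} shows that at most $(53k)^j\nu\le W_1/2$ nodes of $\cT_1$ are not decoded.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

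Let $C_0$ and $d_0$ be the constants of Lemma~\ref{lem:simulation} for $D=q^{m+k}+1$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for all $d\ge d_0$, $e\ge f$, $\epsilon\ge0$ and integers $n,j\ge1$. Every LCA for individual stability, and hence every LCA for Nash stability, has query complexity at least
\[\left\lfloor\frac1C\min\Big\{2^{1/(C^j\epsilon)},\ \frac{n}{\log^{(j)}n}\Big\}\right\rfloor,\]
where $1/0=\infty$.
\end{theorem}
\begin{proof}
\emph{Parameters.} We may assume $j\le\log^* n$, since the claim only gets weaker beyond that. Put $C_1=16\cdot106k^2C_0(D+1)^3/\delta$. If $n$ is bounded or $1/(C_1^j\epsilon)<4096$, the claimed bound is $0$ for large enough $C$. So let $n$ be large, and let $\ell\ge4096$ be the largest power of two not exceeding $1/(C_1^j\epsilon)$, with $\ell=\infty$ if $\epsilon=0$.

Let $\ell_i$ be the minimum of $\ell$ and the least power of two that is at least $\max\{4096,\log^{(i)}n\}$. The $\ell_i$ are non-increasing, and they satisfy $\ell_{i+1}\ge8k$ and $2^{\ell_{i+1}}\ge\ell_i/2$. Define the integers
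\[W_1=\Big\lfloor\frac{n}{4C_0(2k)^{j-1}\ell_1}\Big\rfloor,\qquad W_{i+1}=\frac{2k\ell_iW_i}{\ell_{i+1}}.\]
Then~\eqref{eq:stack} holds. For large $n$ we have $W_1\ge1$, so rounding loses at most a factor two. The stack has at most $4\ell_jW_j\le n/C_0$ nodes, and
\[W_j\ge\frac{n}{8C_0\ell_j}=\Omega\Big(\frac{n}{\log^{(j)}n}\Big),\qquad2^{\ell_1}\ge\min\big\{2^{1/(2C_1^j\epsilon)},n\big\}.\]
Moreover, $\epsilon\ell_1\le C_1^{-j}$ and the choice of $C_1$ give
\begin{equation}\label{eq:tolerance}
(D+1)^3\epsilon n\le\frac{\delta W_1}{2(53k)^j}.
\end{equation}

\emph{Reduction.} Draw the secrets $x$, and let the input be $G(\cK_x)$, padded to $n$ players with isolated ones. Given an LCA with query complexity $Q$, we predict the secret of a uniformly random target $v$ as follows. Call the LCA on the block of $v$ and compute $\pi_v$. If some guess $y$ has probability above $1/2$, output $y^0$. Otherwise output $0$.

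With probability at least $2/3$, at most $\epsilon n$ players are not content. In that case Lemma~\ref{lem:simulation}(iii), Inequality~\eqref{eq:tolerance} and Lemma~\ref{lem:revealing} show that at least half of the targets are decoded. So the prediction equals $x_v$ with probability at least $1/3$.

By Lemma~\ref{lem:simulation}(i), the predictor can be run by reading at most $C_0(D+1)Q$ views. Suppose that this number is less than $\mu$. Fix $v$ and the random string. The event that the predictor sees a given transcript is exactly the event that the views in that transcript take the recorded values. By Lemma~\ref{lem:hiding}, $x_v$ is uniform conditioned on this event. The prediction is then right with probability $q^{-m}<1/3$, a contradiction. Hence
\[Q\ge\frac{\min\{2^{\ell_1},\delta W_j\}}{4kC_0(D+1)},\]
which is at least the claimed bound if $C$ is large enough.
\end{proof}

Together with Theorem~\ref{thm:upper}, the choice $j=1$ proves Theorem~\ref{main:exp}, and the choice $j=\log^* n$ proves Theorem~\ref{main:linear}.

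\subsection{Testing the Distance of a Coalition Structure}

The \emph{distance} between two coalition structures is the least number of players after whose removal they coincide. The following theorem applies to testers for Nash stability and for individual stability alike.

\begin{theorem}\label{thm:testing}
Let $d\ge125$ and $e\ge f$. Suppose that an algorithm knows $\Gamma$ and has query access to $G$. Suppose also that, with probability at least $2/3$, it accepts if $\Gamma$ is Nash-stable and rejects if $\Gamma$ has distance more than $n/20$ from every individually stable structure. Then it makes $\Omega(n)$ queries.
\end{theorem}
\begin{proof}
Let $n$ be large and let $s$ be the largest even integer with $27s\le n$. Arrange rooms $R_1,\dots,R_s$ of $25$ anchors in a cycle, and make rooms at distance one or two hostile. For each $t$, add a pair $P_t$ of mutually neutral players. Each of them has five anchor friends in the even-numbered room among $R_t,R_{t+1}$ and six in the odd-numbered one, and is friends with all of $P_{t-1}\cup P_{t+1}$. All remaining players are isolated. This game $G$ has degree at most $125$.

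Let $\Gamma$ have one coalition per room, with each pair in its even room and the isolated players alone. A member of a pair has seven friends in its coalition and at most six in any other. An anchor has at least $24$ friends and no enemy in its coalition, and at most one friend elsewhere. So $\Gamma$ is Nash-stable in $G$.

For even $t$, obtain $G_t$ by deleting the edges between $P_{t-1}$ and $P_t$. Consider an individually stable structure of $G_t$. All rooms are intact by Lemma~\ref{lem:room}, and each member of a pair is in one of its two rooms. The members of $P_t$ have five friends in their even room, so they choose the odd room $R_{t+1}$. The members of $P_{t+1}$ then have eight friends there, so they choose it too. This leaves the members of $P_{t+2}$ with five friends in their even room, and so on around the cycle. Each of the $2s$ members of a pair is thus separated from its own anchor friends in the even room. The distance from $\Gamma$ is at least $2s>n/20$.

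The $s/2$ games $G_t$ differ from $G$ in disjoint sets of adjacency lists. An algorithm with $Q$ queries therefore distinguishes $G$ from a random $G_t$ with advantage at most $2Q/s$, which forces $Q\ge s/6$.
\end{proof}

\subsection{Extensions to Mixed Equilibria and Quantum Queries}

\paragraph{Mixed equilibria.}
Omit Lemma~\ref{lem:simulation} from the proof of Theorem~\ref{thm:lower}. The same bound then follows for $D$-bounded coordination games with $n$ nodes, where $D$ is the constant above. Here a query returns the tables at one node, a call returns a mixed strategy $\pi_v$, and at most $\epsilon n$ nodes may be unsettled. So neither mixed strategies nor a small constant error in the payoffs remove the exponential cost.

\paragraph{Quantum queries.}
Theorem~\ref{thm:lower} also holds if each call is a quantum query algorithm and the structure is formed from one call per player. The predictor then makes $C_0Q$ quantum queries. By the polynomial method~\cite{BBCMW01}, the probability of each of its outputs is a sum of functions that each depend on at most $2C_0Q$ fixed entries of the adjacency lists. Each such function depends on at most $2C_0(D+1)Q$ fixed views. If this number is less than $\mu$, each function is independent of $x_v$ by Lemma~\ref{lem:hiding}, and the success probability is again $q^{-m}$.

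\section{Open Questions}

Theorem~\ref{main:linear} leaves a factor $2^{O(\log^* n)}$ open. For every fixed $j$, Theorem~\ref{thm:lower} gives $\Omega(n/\log^{(j)}n)$ queries when $\epsilon$ is a small enough multiple of $1/\log n$. Is there a constant $a>0$ such that $\epsilon=a/\log n$ forces $\Omega(n)$ queries?

Our degree bound is very large. We do not know the smallest degree at which the cost becomes exponential in $1/\epsilon$, nor how the constant in the exponent depends on $d$. The range $e<f<de$ is also open. Lemma~\ref{lem:room} does not cover it, and neither does the trivial solution in Section~\ref{sec:model}.

Finally, we have only treated deviations by single players. For core stability, one can ask for an LCA under the promise that the core is non-empty.

\end{document}
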